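# WORST-CASE SIZE OF THE SMALLEST IMAGE SPACE BRANCH-AND-BOUND TREE FOR MINIMAX LINEAR FRACTIONAL PROGRAMMING WITH AN INTERVAL RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiao, Ma and Shang minimize the largest of $p$ linear ratios by bisecting a box in the space of the ratios and bounding with an interval relaxation. We ask how small the tree can be, for this relaxation, when branching variables and points are arbitrary. Scale the initial box to have edges at most 1. Let $\gamma>0$ bound the negative part of each denominator relative to the denominator, and let $\kappa$ bound the quotient of its largest and smallest values. For fixed $\gamma,\kappa$ and tolerances $\epsilon\le(128p^2\kappa)^{-2}$, the smallest tree has $\beta^{p+o(p)}\ln(1/\epsilon)$ leaves in the worst case. The base $\beta$ is the value of a one-dimensional shortest path problem, and it equals $(1+\gamma)^{1+\gamma}/\gamma^\gamma$ when $\kappa=1$. For unrestricted $\kappa$, the worst case is $\lceil\ell\rceil^p$ up to an additive $p$, provided that $\ell=\ln(1/\epsilon)/\ln(1+1/\gamma)$ is not an integer. For $\gamma\ge1$ and $\epsilon\le1/2$, bisecting the currently largest ratio stays within a factor $18^p$ of this bound. We also find the exact exponential growth rate of the smallest trees for sums of identical univariate terms with convergent monotone termwise bounds and a fixed tolerance per term.

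**Key words:** *minimax linear fractional programming, image space branch-and-bound, branching rule, tree size, computational complexity*

**Mathematics Subject Classification:** *90C26, 90C32, 90C57*

## 1 Introduction

We study the minimax linear fractional programming problem

$$
\text{(MLFP)}:\quad r^*=\min_{x\in D}\ \max_{1\le i\le p}f_i(x),\qquad
f_i(x)=\frac{u_i(x)}{w_i(x)}=\frac{\sum_{j=1}^n d_{ij}x_j+g_i}{\sum_{j=1}^n c_{ij}x_j+h_i},
$$

where $p\ge2$, $D\subset R^n_+$ is a nonempty polytope, and every $w_i$ is positive on $D$.

The objective is quasiconvex, so (MLFP) can be solved by bisection on its value or by parametric linear programming [5]. Branch-and-bound methods have also been developed, first in the space of the variables [10] and then in image spaces [9, 11]. The same approach is used for sums of ratios [12].

Jiao, Ma and Shang [11] bisect the longest edge of a box in the space of the ratios, and they state an iteration bound of order $\epsilon^{-p}$. That bound counts the cells of a grid. It does not tell us how much of the work is forced by their relaxation and how much is caused by their branching rule. We therefore ask: *if the relaxation is kept and the branching is completely free, how large is the smallest tree?*

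Several lines of work bear on this question. Studies of the cluster problem [7, 13, 17] estimate how many boxes of a given width survive near a minimizer. For certified Lipschitz optimization, Bachoc et al. [1] prove upper and lower bounds that differ by factors exponential in the dimension. In integer programming, Dey et al. [6] prove exponential lower bounds for general branching, and Le Bodic and Nemhauser [14] compute growth ratios in an abstract model with prescribed gains. We know of no earlier result that determines, for a spatial branch-and-bound scheme, the base of the exponential growth in the dimension under optimal branching.

Our results use the *cancellation* $\gamma$ and the *spread* $\kappa$ of the denominators, defined in Section 2. The initial box has edges at most 1.

(1) For fixed $\gamma>0$ and $\kappa$, and for $\epsilon\le(128p^2\kappa)^{-2}$, the smallest tree has $\beta^{p+o(p)}\ln(1/\epsilon)$ leaves in the worst case. We identify $\beta>1$ exactly and show that it lies between $\gamma(e+\ln\kappa)$ and $(1+\gamma)(e+\ln\kappa)$. The tree attaining this size is built from $r^*$ and a dual solution.

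(2) For unrestricted spread, we determine the worst case up to an additive $p$ for all but countably many $\epsilon$. When $\gamma\ge1$ and $\epsilon\le1/2$, a rule that uses only the current relaxed solution stays within a factor $18^p$ of it. For fixed $p$ and $\gamma$, longest-edge bisection has worst-case order $\epsilon^{1-p}$. The bound stated in [11] fails for large $\gamma$.

(3) We give the exact growth rate for every bounded monotone deletion test that is a sum of identical terms, one per coordinate, provided that some finite partition makes each term negative.

Results (1) and (2) concern the relaxation of [11], not the difficulty of (MLFP). Introducing the denominators as new variables gives $\gamma=0$, and then $p+1$ leaves suffice. Our lower bounds show that no branching rule can replace this reformulation.

The proofs borrow from source coding. The definition of $\beta$ has the Lagrangian form of entropy-constrained quantization [3], and its solution for $\kappa=1$ parallels Sullivan's result for exponential sources [16]. Rescaling a partition in response to earlier outcomes is the idea of Jayant's adaptive quantizer [8]. We count leaves by a Kraft-type inequality.

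Section 2 derives a deletion test and the constant $\beta$. Section 3 analyzes two bisection rules. Section 4 proves the bounds over all rules. Section 5 evaluates them in an example, and Section 6 concludes.

## 2 Linear Relaxation and Its Deletion Test

Put $P_i(x)=\sum_{c_{ij}>0}c_{ij}x_j$ and $N_i(x)=\sum_{c_{ij}<0}|c_{ij}|x_j$. For a box $\Omega=\prod_i[L_i,U_i]$, the relaxation of [11] is

$$
\text{(LRP)}:\begin{cases}
\min & r\\
\text{s.t.} & y_i\le r,\quad i=1,\dots,p,\\
& L_iP_i(x)-U_iN_i(x)+h_iy_i\le u_i(x),\quad i=1,\dots,p,\\
& U_iP_i(x)-L_iN_i(x)+h_iy_i\ge u_i(x),\quad i=1,\dots,p,\\
& x\in D,\ y\in\Omega .
\end{cases}
$$

Let $LB(\Omega)$ be its value, with $LB(\Omega)=+\infty$ if it is infeasible. If $x\in D$ and $f(x)\in\Omega$, then $LB(\Omega)\le\max_if_i(x)$.

The edges $[L_i^0,U_i^0]$ of the initial box $\Omega^0$ are the ranges of the $f_i$ over $D$. After a common scaling of the numerators, we assume that these edges have length at most 1. Throughout, $0<\epsilon<1$.

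Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. An instance has *cancellation at most* $\gamma$ and *spread at most* $\kappa$ if, for every $i$,

$$
N_i(x)+h_i^-\le\gamma w_i(x)\ \text{ on }D,\qquad \max_Dw_i\le\kappa\min_Dw_i .
$$

**Definition 2.1.** An *$\epsilon$-tree* is a finite binary tree of boxes with root $\Omega^0$, in which each inner node is cut by a hyperplane $y_i=\text{const}$ and each leaf satisfies $LB(\Omega)\ge r^*-\epsilon$. For an instance, consider the least number of leaves of an $\epsilon$-tree. Let $T(p,\gamma,\kappa,\epsilon)$ be the supremum of this number over all instances with $p$ ratios, cancellation at most $\gamma$ and spread at most $\kappa$. The value $\kappa=\infty$ means that the spread is unrestricted.

Every incumbent value is at least $r^*$. Hence any branch-and-bound run that closes its gap to $\epsilon$ produces an $\epsilon$-tree, with one more leaf than it has branchings.

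**Lemma 2.2.** *If $(x,y,r)$ is feasible for (LRP), then $r\ge L_i$ and $f_i(x)\le U_i+\gamma(U_i-L_i)$ for all $i$.*

*Proof.* We have $r\ge y_i\ge L_i$ and $h_iy_i\le h_i^+U_i-h_i^-L_i$. Therefore

$$u_i(x)\le U_iw_i(x)+(U_i-L_i)(N_i(x)+h_i^-).$$

Divide by $w_i(x)$. □

For $a\le b$ and $1\le\kappa<\infty$, define

$$
z(a,b)=\gamma(b-a)-a,\qquad \psi(t)=\max\{t,\kappa t\},\qquad \varphi(a,b)=\psi(z(a,b)).
$$

The functions $z$ and $\varphi$ are positively homogeneous and do not increase when $[a,b]$ shrinks. Also $\varphi(a,b)\ge z(a,b)\ge-a$.

**Lemma 2.3.** *There is $\lambda\in R^p_+$ with $\max_i\lambda_i=1$ such that, for $J=\{i:\lambda_i>0\}$:*

*(i) $L_i^0\le r^*\le U_i^0$ for $i\in J$;*

*(ii) (LRP) is infeasible whenever $\sum_{i\in J}\varphi\big(\lambda_i(r^*-U_i),\lambda_i(r^*-L_i)\big)<0$.*

*Proof.* Multiplying $u_i$ and $w_i$ by the same positive number does not change (LRP), so we may assume $1\le w_i\le\kappa$ on $D$. Since $\min_D\max_i(u_i-r^*w_i)=0$, the minimax theorem gives a nonzero $\lambda\ge0$, which we normalize, with

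$$
\sum_i\lambda_iw_i(x)(f_i(x)-r^*)\ge0\qquad(x\in D).
$$

These are the usual dual multipliers [4]. At an optimal $x$ all terms are nonpositive, so $f_i(x)=r^*$ for $i\in J$. This proves (i).

If $x$ is feasible for (LRP), Lemma 2.2 gives $f_i(x)-r^*\le z(r^*-U_i,r^*-L_i)$. Since $w_i(x)t\le\psi(t)$ for all $t$, the sum in (ii) is then nonnegative. □

Now let $\gamma>0$. For $a\ge0$, define

$$
G(a)=\inf\Big\{\sum_{j\ge0}e^{\varphi(\omega_j,\omega_{j+1})}:\ a=\omega_0<\omega_1<\cdots,\ \omega_j\to\infty\Big\},\qquad
\beta=\beta(\gamma,\kappa)=G(0).\tag{2.1}
$$

**Lemma 2.4.** *(i) $1\le\beta<\infty$, and $e^{-\kappa t}G(a)\le G(a+t)\le e^{-t}G(a)$ for $a,t\ge0$.*

*(ii) $G(a)-G(b)\le e^{\varphi(a,b)}$ for $0\le a\le b$.*

*(iii) The infimum defining $\beta$ is attained by a sequence $(\omega_j)$ for which $\varphi_j=\varphi(\omega_j,\omega_{j+1})$ satisfies $\varphi_j\le\ln4$ and $\sum_{j\ge k}e^{\varphi_j}=G(\omega_k)$ for all $k$.*

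*Proof.* Unit intervals give a convergent sum, and the first term of any sum for $G(0)$ exceeds 1. Translating an interval by $t$ lowers $z$ by $t$, so it lowers $\varphi$ by an amount in $[t,\kappa t]$. This proves (i), and in particular $G$ is continuous and decreases to 0.

Separating the first interval gives

$$
G(a)=\inf_{b>a}\{e^{\varphi(a,b)}+G(b)\},\tag{2.2}
$$

which proves (ii).

The expression in braces tends to $e^{-a}+G(a)$ as $b\downarrow a$ and to infinity as $b\to\infty$. So the infimum in (2.2) is attained. Choosing minimizers successively from $\omega_0=0$ gives $\sum_{j<k}e^{\varphi_j}+G(\omega_k)=\beta$ for every $k$. Since $e^{\varphi_j}\ge e^{-\omega_j}$, we have $\omega_j\to\infty$, and the tail identity follows.

Suppose that $\varphi_j>\ln4$. Put $\delta=\omega_{j+1}-\omega_j$ and $z=z(\omega_j,\omega_{j+1})\le\gamma\delta$. Each half of this interval has $z$-value at most $z-\gamma\delta/2\le z/2$. The two halves together cost at most $2e^{\varphi_j/2}<e^{\varphi_j}$, which contradicts optimality. □

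**Lemma 2.5.** *For $\gamma>0$ and $1\le\kappa<\infty$,*

$$
\beta(\gamma,\kappa)\ge\beta(\gamma,1)=\frac{(1+\gamma)^{1+\gamma}}{\gamma^\gamma}>1,\qquad
\gamma(e+\ln\kappa)\le\beta(\gamma,\kappa)\le(1+\gamma)(e+\ln\kappa).
$$

*Proof.* The function $\varphi$ is nondecreasing in $\kappa$. For $\kappa=1$ we have $G(a)=\beta e^{-a}$, so (2.2) gives $\beta=\min_{\delta>0}e^{\gamma\delta}/(1-e^{-\delta})$. The minimum occurs at $e^{-\delta}=\gamma/(1+\gamma)$.

For general $\kappa$, let $\chi(a)=\min_{t>0}e^{\psi(t-a)}/t$. The minimizer is $t(a)=\min\{1,\max\{a,1/\kappa\}\}$. Thus $\chi(a)$ equals $\kappa e^{1-\kappa a}$, $1/a$ and $e^{1-a}$ on $[0,1/\kappa]$, $[1/\kappa,1]$ and $[1,\infty)$, respectively. It is decreasing, and its integral is $e+\ln\kappa$.

Every interval satisfies $e^{\varphi(a,b)}\ge\gamma(b-a)\chi(a)\ge\gamma\int_a^b\chi$, which gives the lower bound.

Given $a$, continuity provides $b>a$ with $(1+\gamma)(b-a)=t(b)$. Then $z(a,b)=t(b)-b$, so

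$$e^{\varphi(a,b)}=t(b)\chi(b)\le(1+\gamma)\int_a^b\chi .$$

These steps have length at least $1/(\kappa(1+\gamma))$. Iterating them from 0 gives the upper bound. □

The next lemma replaces exponential weights by powers at a small cost. This will let us change the scale of the partition while a tree is being built.

**Lemma 2.6.** *For the sequence of Lemma 2.4 and every real $\alpha\ge3$,*

$$
\sum_{j\ge0}(1-\varphi_j/\alpha)^{-\alpha}\le\beta e^{4/\alpha}.
$$

*Proof.* Choose $j$ with probability $e^{\varphi_j}/\beta$ and put $X=-\varphi_j$. Then $-\ln4\le X\le\omega_j$. For $t\ge0$, let $k$ be the first index with $\omega_k>t$. By Lemma 2.4,

$$\Pr(X>t)\le G(\omega_k)/\beta\le e^{-t}.$$

The sum to be bounded equals $\beta\,\mathbb E H(X)$, where $H(t)=e^t(1+t/\alpha)^{-\alpha}$. Since $H$ increases on $[0,\infty)$,

$$
\mathbb EH(X^+)\le\int_0^\infty H(t)e^{-t}dt=\frac{\alpha}{\alpha-1}\le e^{2/\alpha}.
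$$

For $0\le t\le\ln4$, the series of the logarithm gives

$$\ln H(-t)\le\frac{t^2}{2\alpha(1-t/\alpha)}\le\frac2\alpha .$$

Hence $H(X)\le e^{2/\alpha}H(X^+)$, and the claim follows. □

## 3 Algorithm and Its Convergence Analysis

### 3.1 Branching rules

Let $x(\Omega)$ be the $x$-part of an optimal solution of (LRP) over $\Omega$. We compare two rules, with ties broken arbitrarily.

**Rule L** bisects a longest edge of $\Omega$. This is the rule of [11].

**Rule W** bisects the edge $i$ for which $f_i(x(\Omega))$ is largest. It is a form of violation-based branching [2].

### 3.2 Image space branch-and-bound algorithm

**Step 1.** Solve (LRP) over $\Omega^0$. Start a list with $\Omega^0$ and set $UB=\max_if_i(x(\Omega^0))$.

**Step 2.** Select a box $\Omega$ in the list with least $LB(\Omega)$. If $UB-LB(\Omega)\le\epsilon$, return the point that attains $UB$.

**Step 3.** Replace $\Omega$ by the two halves given by the branching rule, and solve (LRP) over each. Discard infeasible halves. For each feasible half $\Omega'$, replace $UB$ by $\min\{UB,\max_if_i(x(\Omega'))\}$. Go to Step 2.

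### 3.3 Convergence analysis

**Theorem 3.1.** *On an instance with cancellation at most $\gamma\ge0$, the algorithm returns an $\epsilon$-optimal solution. The number of bisections is*

*(i) less than $\big[(\gamma+2)(\lceil\log_2(1/\epsilon)\rceil+2)\big]^p$ under Rule W;*

*(ii) at most $18p(1+\gamma)\big(7(1+\gamma)/\epsilon\big)^{p-1}$ under Rule L.*

*Proof.* Some box in the list contains the image of an optimal point, so the selected box has $LB(\Omega)\le r^*$. A returned point is therefore $\epsilon$-optimal.

Suppose that $\Omega$ is bisected. Let $i$ maximize $f_i(x(\Omega))$ and put $\delta_i=U_i-L_i$. Lemma 2.2 gives

$$
L_i\le LB(\Omega)\le r^*\le UB\le f_i(x(\Omega))\le L_i+(1+\gamma)\delta_i .
$$

Since $UB-LB(\Omega)>\epsilon$, it follows that

$$
r^*-(1+\gamma)\delta_i\le L_i\le r^*,\qquad \delta_i>\epsilon/(1+\gamma).\tag{3.1}
$$

(i) Fix a coordinate and consider its intervals obtained by $k$ bisections. By (3.1), at most $\gamma+2$ of them can be bisected, and none unless $2^k<(1+\gamma)/\epsilon$. The depths with $2^k<1+\gamma$ contain fewer than $2(1+\gamma)$ intervals in total. At most $\lceil\log_2(1/\epsilon)\rceil$ other depths remain.

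The possible cuts thus divide each edge of $\Omega^0$ into at most $(\gamma+2)(\lceil\log_2(1/\epsilon)\rceil+2)$ parts. Distinct leaves are unions of distinct cells of this grid, which proves (i).

(ii) Consider the bisected boxes whose longest edge lies in $(2^{-k-1},2^{-k}]$. By (3.1), $2^k<(1+\gamma)/\epsilon$. Each edge of such a box is either an edge of $\Omega^0$ or a dyadic subinterval of one, with length in $(2^{-k-2},2^{-k}]$. This leaves at most $7\cdot2^k$ choices per coordinate.

For the coordinate in (3.1), the left endpoint lies in a fixed interval of length $(1+\gamma)2^{-k}$, which leaves at most $9(1+\gamma)$ choices. There are therefore at most $9p(1+\gamma)(7\cdot2^k)^{p-1}$ such boxes. Sum over $k$. □

## 4 Computational Complexity Analysis

### 4.1 A hard instance

Let $0<\rho<1$ satisfy $\rho\le\kappa(1-\rho)$. With $w_i=v_i-t_i$, consider

$$
\text{(H)}:\begin{cases}
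\min\ \max_i\ \xi_i/(v_i-t_i)\\
\text{s.t.}\quad 1\le w_i\le\kappa,\quad t_i\le\gamma w_i,\quad \xi_i\le w_i,\quad i=1,\dots,p,\\
\qquad\ \ \sum_i\xi_i\ge\rho\sum_iw_i,\quad \xi,v,t\in R^p_+ .
\end{cases}
$$

It has $3p$ variables, cancellation at most $\gamma$ and spread at most $\kappa$. The last inequality says that a weighted mean of the ratios is at least $\rho$, so $r^*=\rho$.

All ratios can equal 1. One ratio can equal 0, with denominator 1, while the others equal 1 with denominator $\kappa$. Hence $\Omega^0=[0,1]^p$. We call $s=(\rho-y_i)_i$ the *depth* of a point $y$.

**Lemma 4.1.** *Let $\Omega\subseteq\Omega^0$ be a box for (H) with $\max_iL_i<\rho-\epsilon\le LB(\Omega)$, and put $z_i=z(\rho-U_i,\rho-L_i)$. Then*

$$
\sum_{i=1}^p\psi(\min\{z_i,1-\rho\})<0.\tag{4.1}
$$

*Every sub-box of $\Omega$ also satisfies (4.1).*

*Proof.* Suppose that (4.1) fails. Put $\delta_i=U_i-L_i$ and $q_i=\min\{1,U_i+\gamma\delta_i\}$, so that $q_i-\rho=\min\{z_i,1-\rho\}$. Take $w_i=\kappa$ if $q_i>\rho$ and $w_i=1$ otherwise. Set

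$$t_i=\gamma w_i,\qquad v_i=(1+\gamma)w_i,\qquad \xi_i=q_iw_i .$$

Then $\sum_i(\xi_i-\rho w_i)=\sum_i\psi(q_i-\rho)\ge0$, so this point lies in $D$. The relaxed constraints read

$$(L_i-\gamma\delta_i)w_i\le\xi_i\le(U_i+\gamma\delta_i)w_i,$$

and they hold. Taking $y=L$ gives $LB(\Omega)\le\max_iL_i$, a contradiction. The last assertion follows from the monotonicity of $z$. □

### 4.2 Bounded spread

**Theorem 4.2.** *Let $p\ge2$, $\gamma>0$ and $1\le\kappa<\infty$, and write $T=T(p,\gamma,\kappa,\epsilon)$.*

*(a) For every $0<\epsilon<1$,*

$$
T\le p+p\lceil2\gamma\rceil\,\lceil\log_2(1/\epsilon)\rceil\,e^{5\sqrt{p\ln4p}}\,\beta^{p-1}.
$$

*(b) If $\epsilon\le1/(128p^2\kappa)$ and $Q=256\kappa(1+1/\gamma)$, then*

$$
T\ge\frac58\,\beta^p\Big(1+\Big\lfloor\log_Q\frac1{128p^2\kappa\epsilon}\Big\rfloor\Big).
$$

*(c) If $\epsilon\le1/\beta$ and $\eta=\epsilon+2\kappa\epsilon\ln(1/\epsilon)<1$, then $T\ge((1-\eta)\beta)^p$.*

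*Proof.* (a) We build a tree in four stages.

*Stage 0: boxes deleted by their lower bound.* If some $L_i^0\ge r^*-\epsilon$, the root is a leaf. Otherwise cut off the parts $y_i\ge r^*-\epsilon$ one after another. By Lemma 2.2, this produces at most $p$ leaves.

On the remaining box, use the coordinates $s_i=\lambda_i(r^*-y_i)$, $i\in J$, from Lemma 2.3. No other coordinate will be cut. Each $s_i$ ranges over a nondegenerate subinterval of $[\lambda_i\epsilon,\lambda_i]$. A sub-box with edges $[a_i,b_i]$ in these coordinates can be a leaf as soon as

$$
\sum_{i\in J}\varphi(a_i,b_i)<0.\tag{4.2}
$$

*Stage 1: the scale.* Let $K=\lceil\log_2(1/\epsilon)\rceil$. For $\tau=2^{-1},\dots,2^{-K}$, and for each $i\in J$ in turn, split off the part $s_i\ge\tau$ from what remains. Do nothing if the edge lies in $[0,\tau]$. If it lies in $[\tau,\infty)$, take the whole remainder and stop.

Some $\lambda_i$ equals 1, so this process exhausts the box. It gives at most $pK$ pieces. The piece labelled $(\tau,i)$ has $s_i\in[\tau,2\tau]$ and $s_k\in[0,2\tau]$ for every $k\in J$.

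*Stage 2: an initial credit.* In this piece, cut the edge $i$ into $\lceil2\gamma\rceil$ equal parts. Each part has $z\le\tau/2-\tau$, and hence $\varphi\le-\tau/2$. Assign it the credit $\sigma=\tau/2$.

*Stage 3: the other coordinates.* Fix $\alpha=4\sqrt{p/\ln4p}\ge3$ and process the other coordinates of $J$ in order. We maintain the following invariant: a node has a credit $\sigma>0$, and the sum of $\varphi$ over its processed edges is at most $-\sigma$.

At a node with credit $\sigma$, cut the next edge at those points $\sigma\omega_j/\alpha$ that lie in its interior. There are finitely many. Give the child whose edge lies in $[\sigma\omega_j/\alpha,\sigma\omega_{j+1}/\alpha]$ the credit

$$
\sigma'=\sigma(1-\varphi_j/\alpha).
$$

This credit is positive because $\varphi_j\le\ln4<\alpha$. The new edge has $\varphi$-value at most $\sigma\varphi_j/\alpha$, by homogeneity and monotonicity, so the invariant persists. All final nodes therefore satisfy (4.2).

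It remains to count them. Since the new edge lies in $[0,2\tau]$,

$$\sigma'-\sigma\le\sigma\omega_j/\alpha\le2\tau .$$

Thus every final credit is at most $2p\tau$. By Lemma 2.6, processing one coordinate multiplies the sum of $\sigma^{-\alpha}$ over the current nodes by at most $\beta e^{4/\alpha}$. Each node of Stage 2 therefore has at most

$$
(2p\tau)^\alpha(\tau/2)^{-\alpha}(\beta e^{4/\alpha})^{p-1}\le(4p)^\alpha e^{4p/\alpha}\beta^{p-1}=e^{5\sqrt{p\ln4p}}\beta^{p-1}
$$

leaves below it. Multiplying by $pK\lceil2\gamma\rceil$ and adding $p$ proves (a).

(b) Take (H) with $\rho=1/2$ and any $\epsilon$-tree for it. Let $S_1,\dots,S_p$ be independent nonnegative random variables with $\Pr(S_i>t)=G(t)/\beta$, and put $S=(S_1,\dots,S_p)$. By Lemma 2.4,

$$\Pr(S_i\le t)\le\kappa t,\qquad \mathbb ES_i\le1,$$

and, for every $\sigma>0$ and $0\le a\le b$,

$$
\Pr(\sigma S_i\in[a,b])\le\beta^{-1}e^{\varphi(a,b)/\sigma}.\tag{4.3}
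$$

For $8p\kappa\epsilon\le\sigma\le1/(16p)$, define the set of depths

$$
E_\sigma=\Big\{s:\ \min_is_i>\epsilon,\quad \frac{p\sigma}{32\kappa}\le\sum_is_i\le8p\sigma\Big\}.
$$

On this set $\sum_is_i\le1/2$, so it corresponds to a subset of $\Omega^0$.

The vector $\sigma S$ violates each of the three conditions with probability at most $1/8$. For the first, use a union bound. For the third, use Markov's inequality. If the second fails, at least $p/2$ of the $S_i$ are below $1/(16\kappa)$. The expected number of such indices is at most $p/16$, so Markov's inequality applies again. Hence $\Pr(\sigma S\in E_\sigma)\ge5/8$.

Consider a leaf that meets $E_\sigma$, and let $\prod_i[a_i,b_i]$ be its part with nonnegative depths. Lemma 4.1 applies, and $\sum_ia_i\le1/2$. If some $z(a_i,b_i)$ were at least $1/2$, the sum in (4.1) would be at least $\kappa/2-\sum_ia_i\ge0$. So the truncation in (4.1) is inactive, and

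$$
\sum_iz(a_i,b_i)\le\sum_i\varphi(a_i,b_i)<0.\tag{4.4}
$$

By (4.3) and independence, this leaf contains the point of depth $\sigma S$ with probability less than $\beta^{-p}$. At least $\frac58\beta^p$ leaves therefore meet $E_\sigma$.

Inequality (4.4) also gives

$$\sum_ib_i<(1+1/\gamma)\sum_ia_i\le(1+1/\gamma)\,8p\sigma=\frac{pQ\sigma}{32\kappa}.$$

So the leaf cannot meet $E_{\sigma'}$ for any $\sigma'\ge Q\sigma$. Summing over the scales $\sigma=8p\kappa\epsilon Q^k\le1/(16p)$, $k=0,1,\dots$, proves (b).

(c) Use the same instance, with $\sigma=1/(2\ln(1/\epsilon))$. Then $e^{\psi(1/2)/\sigma}\ge1/\epsilon\ge\beta$. Since probabilities are at most 1, (4.3) remains true with $\psi(\min\{z(a,b),1/2\})$ in place of $\varphi(a,b)$.

By (4.1), each leaf meeting the depth set $(\epsilon,1/2]^p$ has probability less than $\beta^{-p}$. By Lemma 2.4, that set has probability at least

$$\big(e^{-\kappa\epsilon/\sigma}-e^{-1/(2\sigma)}\big)^p\ge(1-\eta)^p .$$

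This proves (c). □

**Corollary 4.3.** *Let $\epsilon\le(128p^2\kappa)^{-2}$. For fixed $\gamma>0$ and $\kappa<\infty$, uniformly in such $\epsilon$,*

$$
T(p,\gamma,\kappa,\epsilon)=\beta^p\,e^{O(\sqrt{p\ln p})}\ln(1/\epsilon).
$$

*For all $\gamma\ge1$ and $1\le\kappa<\infty$,*

$$
\frac18\le\frac{T(p,\gamma,\kappa,\epsilon)}{\gamma\,\beta^{p-1}\ln(1/\epsilon)}\le5p\,e^{5\sqrt{p\ln4p}}.
$$

*Proof.* Part (b) gives $T\ge\frac5{16}\beta^p\ln(1/\epsilon)/\ln Q$. Together with (a), this proves the first assertion.

For $\gamma\ge1$, Lemma 2.5 gives $\ln Q\le\ln(512\kappa)\le2.3(e+\ln\kappa)\le2.3\beta/\gamma$, which yields the lower bound. For the upper bound, use $\lceil2\gamma\rceil\le3\gamma$ and $\lceil\log_2(1/\epsilon)\rceil\le1.6\ln(1/\epsilon)$ in (a). □

### 4.3 Unrestricted spread

**Theorem 4.4.** *For $\gamma>0$ and $\ell=\ln(1/\epsilon)/\ln(1+1/\gamma)$,*

$$
\lceil\ell\rceil^p\le T(p,\gamma,\infty,\epsilon)\le(\lfloor\ell\rfloor+1)^p+p .
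$$

*For $\gamma=0$, we have $T(p,0,\infty,\epsilon)\le p+1$.*

*Proof.* Every instance has some finite spread, so Stage 0 above applies. If $\gamma=0$, the remaining box already satisfies (4.2).

If $\gamma>0$, put $q=\epsilon^{-1/(\lfloor\ell\rfloor+1)}<1+1/\gamma$ and cut each edge $i\in J$ at the points $s_i=\lambda_i\epsilon q^k$. This gives at most $\lfloor\ell\rfloor+1$ parts per edge, each with $z<0$. All resulting boxes satisfy (4.2).

For the lower bound, let $M=\lceil\ell\rceil$, so that $\epsilon(1+1/\gamma)^{M-1}<1$. Choose $q>1+1/\gamma$, $s_0>\epsilon$ and $\rho<1$ with $s_0q^{M-1}\le\rho$. Put

$$\eta=\min\{(\gamma(q-1)-1)\epsilon,\ 1-\rho\}>0,$$

and take (H) with $\kappa=p/\eta$.

Consider the $M^p$ points whose depths all lie in $\{s_0q^k:0\le k<M\}$. A box containing two of them has $\max_iL_i<\rho-\epsilon$, and it has $z_i\ge\eta$ for some $i$. Its sum in (4.1) is at least $\kappa\eta-(p-1)>0$. Hence no leaf contains two of these points. □

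Since $\ell\ge\gamma\ln(1/\epsilon)$, the bound of Theorem 3.1(i) is at most $18^p\,T(p,\gamma,\infty,\epsilon)$ whenever $\gamma\ge1$ and $\epsilon\le1/2$. The next theorem shows that Rule L has no such guarantee.

**Theorem 4.5.** *For $\gamma\ge0$ and $\epsilon\le1/6$, Rule L makes at least $(12\epsilon)^{1-p}$ bisections on (H) with $\rho=2/3$ and $\kappa=p/\epsilon$.*

*Proof.* Choose a power $\delta$ of $1/2$ with $3\epsilon<\delta\le6\epsilon$. The dyadic interval of length $\delta$ containing $2/3$ has both endpoints at distance more than $\epsilon$ from $2/3$.

Consider the dyadic cubes that have this interval as their first edge and satisfy $L_i<2/3-\epsilon$ for all $i$. There are at least $(12\epsilon)^{1-p}$ of them. Each has $z_1>\epsilon$ and violates (4.1), so no box containing it can be a leaf.

A node that properly contains such a cube is bisected along an edge longer than $\delta$, so the cube lies in one child. Every such cube therefore becomes a node and is bisected. □

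**Remark 4.6.** For $\Omega^0=[0,1]^p$, Theorem 4.2 of [11] asserts at most $2^{p\lceil\log_2(1/\epsilon)\rceil}-1$ iterations. With $\epsilon=1/4$ this is $4^p-1$. For $\gamma=3$, Theorem 4.4 gives an instance that needs at least $5^p-1$ branchings under every rule. The cause is that Lemma 4.1 of [11] bounds the gap by the longest edge without a factor for cancellation. Theorem 3.1(ii) is a corrected bound, and Theorem 4.5 shows that its exponent is sharp.

**Remark 4.7.** The lower bounds in Theorems 4.2 and 4.4 use only that the leaves cover $\Omega^0$. They also hold for multiway branching. They hold with range reduction too, if each removed box satisfies $LB\ge r^*-\epsilon$ and is counted as a leaf.

### 4.4 Separable deletion tests

The same method applies beyond (LRP). Let $X$ be a compact interval. Let $\Delta$ be a bounded function on its closed subintervals that does not increase when an interval shrinks. Let $T_p$ be the least number of leaves in a tree of axis-parallel cuts of $X^p$ whose leaves $\prod_iI_i$ all satisfy $\sum_i\Delta(I_i)\le0$.

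**Theorem 4.8.** *Suppose that $\Delta<0$ on every part of some finite partition $\mathcal P_0$ of $X$ into intervals. Put*

$$
B=\sup_{\theta\ge0}\ \inf_{\mathcal P}\ \sum_{I\in\mathcal P}e^{\theta\Delta(I)},
$$

*where $\mathcal P$ ranges over all finite partitions of $X$ into intervals. Then $B^p\le T_p\le B^pe^{O(\sqrt p)}$, where the implied constant depends only on $\Delta$.*

*Proof.* Fix $\theta\ge0$. Let $F(a)$ be the infimum of the displayed sum over partitions of $[a,\max X]$, with $F(\max X)=0$. Then

$$0\le F(a)-F(b)\le e^{\theta\Delta([a,b])}\qquad(a<b).$$

The weight $\prod_i(F(a_i)-F(b_i))$ of a box is additive under cuts. It is at most 1 on each leaf and equals $F(\min X)^p$ at the root. Taking the supremum over $\theta$ proves the lower bound.

For the upper bound, suppose that $|\Delta|\le K$ and that $\mathcal P_0$ has $M$ parts, each with $\Delta\le-\delta<0$. Note that $1\le B\le M$. Put

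$$\eta=p^{-1/2},\qquad \theta_0=(\ln M)/\delta,\qquad k=\lceil(\theta_0/\eta+K)/\delta\rceil .$$

If $p\le k$, use $\mathcal P_0$ on every coordinate, which gives at most $M^k=e^{O(\sqrt p)}$ leaves.

Otherwise process the first $p-k$ coordinates in order. At a node, let $S$ be the sum of $\Delta$ over the processed edges, and put $\theta=\eta S^+$. If $\theta\ge\theta_0$, use $\mathcal P_0$, for which $\sum_Ie^{\theta\Delta(I)}\le1$. If $\theta<\theta_0$, use any partition with $\sum_Ie^{\theta\Delta(I)}\le Be^{1/p}$. By induction, $S\le\theta_0/\eta+K$ at every node.

We count with the quadratic potential $V(S)=\eta(S^+)^2/2$, as in drift arguments for queues [15]. It satisfies

$$V(S+t)\le V(S)+\theta t+\eta K^2/2\qquad(|t|\le K).$$

So each coordinate multiplies the sum of $e^{V(S)}$ over the current nodes by at most $Be^{1/p+\eta K^2/2}$. Since $V\ge0$, there are at most $B^pe^{1+K^2\sqrt p/2}$ nodes after this phase.

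Using $\mathcal P_0$ on the last $k$ coordinates makes $S\le0$ at every leaf. This costs a further factor $M^k=e^{O(\sqrt p)}$. □

For example, consider minimizing $\sum_ig(x_i)$ over $X^p$ to tolerance $p\epsilon$, with $g$ continuous and $\epsilon$ fixed. Let $\underline g(I)$ be finite lower bounds for $g$ on $I$ that do not decrease as $I$ shrinks and that converge uniformly as its length tends to 0. Theorem 4.8, with $\Delta(I)=\min_Xg-\epsilon-\underline g(I)$, gives the exact growth rate of the smallest trees that use the bound $\sum_i\underline g(I_i)$.

## 5 Numerical Illustration

We report no computational experiments. Table 1 evaluates the proved bounds for $p=5$, $\gamma=1$, $\epsilon=10^{-4}$ and unrestricted spread.

Table 1: Worst-case numbers of branchings.

| Branching | Number of branchings | Source |
|---|---|---|
| Rule L | at least $4.8\times10^{11}$ | Theorem 4.5 |
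| Rule W | less than $2.6\times10^{8}$ | Theorem 3.1 |
| Best possible | between 537,823 and 537,828 | Theorem 4.4 |

The random test problems of [11] have nonnegative denominator coefficients, so $\gamma=0$. Each of them therefore has an $\epsilon$-tree with at most $p+1$ leaves, obtained by cutting at $r^*-\epsilon$. The thousands of iterations reported there for $p=4$ and $p=5$ are not forced by the relaxation.

## 6 Conclusion

For the relaxation (LRP), any positive cancellation makes the smallest tree exponential in the number of ratios in the worst case, once the tolerance is small enough. With bounded spread, the base is the constant $\beta(\gamma,\kappa)$ in (2.1), and the dependence on the tolerance is a single logarithm. With unrestricted spread, that logarithm is raised to the power $p$. For fixed $p$ and $\gamma>0$, bisecting the largest ratio attains this order, while longest-edge bisection does not.

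Two questions remain open. We do not know whether the factor $e^{O(\sqrt{p\ln p})}$ in Corollary 4.3 can be made polynomial. We also do not know whether a rule that uses only information from the nodes can attain the base $\beta$.
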